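# Solvability of all weighted general capacity problems in metric spaces: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the nonnegative measurable costs and kernels on metric spaces, the kernel vanishing where the cost does, for which the general capacity problem is solvable for every consistent right-hand side and every weighting of the cost. Weights are continuous, bounded, and bounded away from zero. The constraints may be imposed everywhere, or almost everywhere for a family of finite measures. The same condition excludes a duality gap.

*Mathematics Subject Classification:* 90C48, 90C05, 31C15.

*Keywords and phrases:* General capacity problem; Optimization in spaces of measures; Continuity principle.

## 1 Introduction

The data of the *general capacity* (GC) problem are: (i) nonempty metric spaces $X$ and $Y$; (ii) Borel functions $f:Y\to[0,\infty)$ and $g:X\to[0,\infty)$; and (iii) a $\mathcal B(X)\otimes\mathcal B(Y)$-measurable kernel $\varphi:X\times Y\to[0,\infty]$. The unknown is a Borel measure $\mu\ge0$ on $Y$:

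$$\mathbf{GC}\qquad\text{minimize}\quad\langle\mu,f\rangle:=\int_Y f\,d\mu\tag{1.1}$$

$$\text{subject to}\quad\int_Y\varphi(x,y)\,\mu(dy)\ge g(x)\quad\forall x\in X.\tag{1.2}$$

Throughout, **we assume that $\varphi(x,y)=0$ whenever $f(y)=0$.** This is no restriction if $f>0$. In general it amounts to deleting from (1.2) the constraints that are met for free by placing infinite mass on the zeros of $f$.

Gabriel [8, Theorem 2.2] proved that GC is solvable if some finite feasible measure has finite cost and

**(G)** $f$ is inf-compact and bounded away from zero, and each $\varphi(x,\cdot)$ is bounded and upper semicontinuous (u.s.c.).

Condition (G) does not involve $g$. It is also unaffected if $f$ is multiplied by a *weight*, by which we mean a continuous function $w$ on $Y$ with $0<\inf w\le\sup w<\infty$. Thus (G) gives solvability for all weights and all consistent right-hand sides. In this paper we determine exactly which pairs $(f,\varphi)$ have this property. We do so for a larger class of problems, suited to singular kernels such as the electrostatic one, which (G) excludes.

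For GC on compact spaces see [1, 14], and for its duality theory see [15, 17]. Gabriel and Hernández-Lerma [9] gave sufficient conditions for strong duality in metric spaces, including attainment in the dual, which we do not study. In potential theory, one treats lower semicontinuous (l.s.c.) kernels on locally compact spaces and lets the constraints fail on a negligible set. Existence then rests on the *continuity principle* or a similar hypothesis; see Brelot [2] and Fuglede [6], [7, Theorems 3.6 and 3.7]. These existence results give sufficient conditions. Theorem 2.2 below gives a condition that is also necessary, and it presupposes no compactness, completeness, separability or semicontinuity. We know of no earlier converse of this kind.

Our sufficiency proof adapts the classical device of testing the constraints against measures with well-behaved potentials [2, 7]. The main work lies in the converse, where such measures have to be produced from solvability alone. For this we combine Simons' inequality [16] with Choquet's capacitability theorem [3]. Links between attainment and monotone continuity, in the spirit of James' theorem, appear in [4]. Our use of convex combinations to select good subsets is related to [10, 11], and our use of a capacity is akin to Mokobodzki's treatment of analytic families of measures (see [13, Chapter IX]).

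## 2 Solvability of GC

Fix an arbitrary family $\mathcal L$ of finite Borel measures on $X$. For a weight $w$, consider the problem

$$\mathbf{GC}(g,w)\qquad\text{minimize }\langle\mu,wf\rangle\quad\text{subject to}\quad\int_Y\varphi(\cdot,y)\,\mu(dy)\ge g\quad\lambda\text{-a.e., }\ \forall\lambda\in\mathcal L.$$

If $\mathcal L$ consists of the Dirac measures and $w=1$, this is (1.1)–(1.2). We call the problem *consistent* if some feasible measure has finite cost, a property independent of $w$. We call it *solvable* if, in addition, its infimum is attained. The dual problem is

$$\mathbf{GC}^*(g,w)\qquad\text{maximize }\int_X g\,d\sigma\quad\text{subject to}\quad\int_X\varphi(x,y)\,\sigma(dx)\le w(y)f(y)\quad\forall y\in Y.$$

Here $\sigma$ ranges over the finite sums of measures $h\lambda$, with $\lambda\in\mathcal L$ and $h\ge0$ bounded and Borel.

Put $k(x,y):=\varphi(x,y)/f(y)$, with $0/0:=0$, and define the *potentials*

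$$K\nu(x):=\int_Yk(x,y)\,\nu(dy),\qquad K^*\lambda(y):=\int_Xk(x,y)\,\lambda(dx).$$

By Tonelli's theorem, $\int K\nu\,d\lambda=\langle\nu,K^*\lambda\rangle$ for finite measures. We write $\lambda_E$ for the restriction of $\lambda$ to $E$. A function $u:Y\to[0,\infty)$ is *sup-compact* if $\{u\ge t\}$ is compact for every $t>0$. Such a function is u.s.c. and bounded.

**Assumption 2.1** *For each $\lambda\in\mathcal L$, every Borel set of positive $\lambda$-measure contains a Borel set $E$ such that $\lambda(E)>0$ and $K^*\lambda_E$ is sup-compact.*

Our main result is the following.

**Theorem 2.2** *For any $X,Y,f,\varphi$ as in Section 1 and any $\mathcal L$, the following statements are equivalent.*

*(a) Assumption 2.1 holds.*

*(b) For every Borel $g:X\to[0,\infty)$ and every weight $w$, we have $\inf\mathrm{GC}(g,w)=\sup\mathrm{GC}^*(g,w)$, and $\mathrm{GC}(g,w)$ is solvable if it is consistent.*

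*(c) For every closed set $A\subset X$ and every weight $w$, the problem $\mathrm{GC}(1_A,w)$ is solvable if it is consistent.*

In particular, the mere existence of weighted capacitary measures for closed sets rules out a duality gap for every $g$. The weights cannot be omitted from (c). For instance, take $f=\varphi=1$, the Dirac measures, and a noncompact $Y$. Every consistent problem with $w=1$ is then solvable, but (a) fails.

**Remark 2.3** If $\mu$ has finite cost, then $\nu:=f\mu$ is finite, $\int\varphi(x,y)\,\mu(dy)=K\nu(x)$, and $\langle\mu,wf\rangle=\langle\nu,w\rangle$. Conversely, if $\nu$ is finite, then $\mu:=1_{\{f>0\}}f^{-1}\nu$ has the same potential $K\nu$ and costs at most $\langle\nu,w\rangle$. So from now on we regard $\mathrm{GC}(g,w)$ as the problem

$$\text{minimize }\langle\nu,w\rangle\text{ over finite }\nu\ge0\text{ with }K\nu\ge g\quad\lambda\text{-a.e., }\ \forall\lambda\in\mathcal L.$$

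The dual constraint reads $K^*\sigma\le w$. An optimal $\nu$ gives a $\sigma$-finite optimal $\mu$, which is finite if $\inf f>0$.

The proof requires two lemmas. The first replaces Prohorov's theorem; its construction is that of the countably additive part of a functional, as in [18]. Let $C_b^+$ be the cone of bounded continuous nonnegative functions on $Y$. A family of measures is *bounded* if its total masses are bounded.

**Lemma 2.4** *Let $\{\nu_\alpha\}$ be a bounded family of measures on $Y$, let $\mathcal U$ be an ultrafilter on its index set, and put $\ell(v):=\lim_{\mathcal U}\langle\nu_\alpha,v\rangle$. There is a finite Borel measure $\nu$ such that:*

*(a) $\langle\nu,v\rangle\le\ell(v)$ for all $v\in C_b^+$;*

*(b) for each bounded Borel $u\ge0$ and $\delta>0$, there is a uniformly bounded increasing sequence of weights $w_m$ with $\lim w_m\ge u$ and $\sup_m\ell(w_m)\le\langle\nu,u\rangle+\delta$;*

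*(c) $\ell(u)\le\langle\nu,u\rangle$ for every sup-compact $u$.*

By (b), $\nu$ is the largest measure that satisfies (a). We call it the *limit measure* along $\mathcal U$. For sequences, we always take $\mathcal U$ nonprincipal.

*Proof.* For $v\in C_b^+$, let

$$I(v):=\inf\Big\{\sum_{j\ge1}\ell(v_j)\ \Big|\ v_j\in C_b^+,\ \sum_{j\ge1}v_j=v\text{ pointwise}\Big\}.$$

Then $0\le I\le\ell$, and $I$ is positively homogeneous and countably subadditive. Suppose that a series in $C_b^+$ with partial sums $s_n$ converges to $v+v'$. The functions $\min(s_n,v)$ and $(s_n-v)^+$ add up to $s_n$ and increase to $v$ and $v'$, respectively. Hence $I(v+v')\ge I(v)+I(v')$. It follows that $I$ is additive and monotone, and therefore countably additive. By the Daniell–Stone theorem, $I(v)=\langle\nu,v\rangle$ for a finite Borel measure $\nu$. This gives (a).

Finite Borel measures on metric spaces are outer regular. So in (b) there is a bounded l.s.c. function $a\ge u$ with $\langle\nu,a\rangle<\langle\nu,u\rangle+\delta/3$. Write $a=\sum_{i\ge1}a_i$ with $a_i\in C_b^+$. Then write $a_i=\sum_jv_{ij}$ with $v_{ij}\in C_b^+$ and $\sum_j\ell(v_{ij})\le\langle\nu,a_i\rangle+2^{-i}\delta/3$. The weights $w_m:=\eta+\sum_{i,j\le m}v_{ij}$, where $\eta>0$ and $\eta\,\ell(1)<\delta/3$, satisfy (b).

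If $u$ is sup-compact, the sets $\{u\ge w_m+\delta\}$ are compact, decreasing, and have empty intersection. Thus $u\le w_m+\delta$ for some $m$, so $\ell(u)\le\langle\nu,u\rangle+\delta+\delta\,\ell(1)$. Letting $\delta\to0$ gives (c). ■

**Lemma 2.5** *Let $\lambda$ be a finite measure on $X$, let $g\ge0$ be bounded and Borel, and let $w$ be a weight. There is a Borel $h:X\to[0,1]$ such that $K^*(h\lambda)\le w$ and*

$$\int hg\,d\lambda\ \ge\ c:=\inf_{\nu\text{ finite}}\Big\{\langle\nu,w\rangle+\int(g-K\nu)^+d\lambda\Big\}.$$

*Proof.* The set $H:=\{h\in L^2(\lambda)\mid0\le h\le1\}$ is convex and weakly compact. Let $K_N$ and $K_N^*$ be the potentials for the kernel $\min(k,N)$, and set

$$L_N(h,\nu):=\langle\nu,w\rangle+\int h\,(g-K_N\nu)\,d\lambda .$$

This function is real-valued, affine in each variable, and weakly continuous in $h$. The minimax theorem [5] therefore gives $\max_h\inf_\nu L_N=\inf_\nu\max_hL_N\ge c$.

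Take a maximizing $h$. Testing with $\nu=0$, and with $\nu=t\delta_y$ as $t\to\infty$, shows that $h$ belongs to

$$H_N:=\Big\{h\in H\ \Big|\ \int hg\,d\lambda\ge c,\ K_N^*(h\lambda)\le w\Big\}.$$

The sets $H_N$ are thus nonempty, weakly closed and decreasing. By monotone convergence, any $h\in\bigcap_NH_N$ has the required properties. ■

**Proof of Theorem 2.2, (a) ⇒ (b) ⇒ (c).** Only the first implication needs proof. Let $S:=\sup\mathrm{GC}^*(g,w)$. For feasible $\nu$ and dual feasible $\sigma$,

$$\int g\,d\sigma\le\int K\nu\,d\sigma=\langle\nu,K^*\sigma\rangle\le\langle\nu,w\rangle.$$

So we may suppose that $S<\infty$, and it suffices to find a feasible $\nu$ with $\langle\nu,w\rangle\le S$.

Consider the pairs $\alpha=(P,n)$, with $P\subset\mathcal L$ finite and $n\ge1$, directed by inclusion and size. Apply Lemma 2.5 to the measure $n\sum_{\lambda\in P}\lambda$ and the function $\min(g,n)$. The resulting $h$ defines a dual feasible measure, so $c\le S$. Hence there is $\nu_\alpha$ with

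$$\langle\nu_\alpha,w\rangle+n\sum_{\lambda\in P}\int\big(\min(g,n)-K\nu_\alpha\big)^+d\lambda\le S+\frac1n.\tag{2.1}$$

This family is bounded. Let $\nu$ be its limit measure along an ultrafilter that contains all tails of the directed set. By Lemma 2.4(a), $\langle\nu,w\rangle\le S$.

Suppose that $\nu$ is not feasible. Then $\lambda\{K\nu<g\le N\}>0$ for some $\lambda\in\mathcal L$ and some $N$. Choose $E$ inside this set as in Assumption 2.1, and put $u:=K^*\lambda_E$. If $\lambda\in P$ and $n\ge N$, then (2.1) gives $\langle\nu_\alpha,u\rangle\ge\int_Eg\,d\lambda-(S+1)/n$. By Lemma 2.4(c),

$$\int_EK\nu\,d\lambda=\langle\nu,u\rangle\ge\int_Eg\,d\lambda,$$

which contradicts the choice of $E$. ■

## 3 Necessity of Assumption 2.1

We shall use the following two results.

**Simons' inequality** [16]. *Let $\{\psi_m\}$ be a uniformly bounded sequence of real functions on a nonempty set $F$. Suppose that $\sum t_m\psi_m$ attains its infimum whenever $t_m\ge0$ and $\sum t_m=1$. Then*

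$$\inf_F\liminf_m\psi_m\le\sup\big\{\inf_F\psi\ \big|\ \psi\in\operatorname{conv}\{\psi_m\}\big\}.$$

**Choquet's theorem** [3], [12, Theorem 30.13]. *Let $\gamma\ge0$ be a finite monotone function on the subsets of a compact metric space. Suppose that $\gamma(A_n)\uparrow\gamma(A)$ whenever $A_n\uparrow A$, and that $\gamma(L)=\inf\{\gamma(O)\mid O\supset L\text{ open}\}$ for compact $L$. Then $\gamma(G)=\sup\{\gamma(L)\mid L\subset G\text{ compact}\}$ for every Borel set $G$.*

**Lemma 3.1** *Fix $g$, and suppose that $\mathrm{GC}(g,w)$ is solvable for every weight $w$. Let $\nu$ be a limit measure of a bounded sequence $\{\nu_n\}$ of feasible measures. If $\lambda\in\mathcal L$, $B$ is Borel, and $K^*\lambda_B$ is bounded, then $K\nu\ge g$ $\lambda$-a.e. on $B$.*

*Proof.* Otherwise, after shrinking $B$, we have $\lambda(B)>0$ and $K\nu<g$ on $B$. Put $u:=K^*\lambda_B$. As $u$ is bounded, there is $\delta>0$ such that

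$$\langle\nu,u\rangle+\delta<\int_Bg\,d\lambda\le\langle\rho,u\rangle\quad\text{for every feasible }\rho.\tag{3.1}$$

Take weights $w_m$ as in Lemma 2.4(b), say with $0<c\le w_m\le C$. Let $F$ be the set of feasible measures of mass at most $(C/c)\,\nu_1(Y)$.

Every series $\sum t_mw_m$ with $t_m\ge0$ and $\sum t_m=1$ is a weight with values in $[c,C]$. The corresponding problem has an optimal solution, and comparison with $\nu_1$ shows that this solution lies in $F$. So Simons' inequality applies to $\psi_m(\rho):=\langle\rho,w_m\rangle$. Since the $w_m$ increase, it gives

$$\inf_{\rho\in F}\langle\rho,u\rangle\le\sup_m\,\min\mathrm{GC}(g,w_m)\le\sup_m\ell(w_m)\le\langle\nu,u\rangle+\delta.$$

This contradicts (3.1). ■

**Lemma 3.2** *Let $\lambda$ be finite, let $h_n:X\to[0,1]$ be Borel with $\int h_n\,d\lambda\to b$, and let $\delta>0$. There are $\tilde h_n\in\operatorname{conv}\{h_i\mid i\ge n\}$ such that $\int\inf_n\tilde h_n\,d\lambda\ge b-\delta$.*

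*Proof.* Let $h$ be a weak cluster point of $\{h_n\}$ in $L^2(\lambda)$, so that $\int h\,d\lambda=b$. By Mazur's theorem we can choose $\tilde h_n$ with $\int|\tilde h_n-h|\,d\lambda\le2^{-n}\delta$. Now use $\inf_n\tilde h_n\ge h-\sum_n|\tilde h_n-h|$. ■

**Proof of Theorem 2.2, (c) ⇒ (a).** Fix $\lambda^0\in\mathcal L$ and a Borel set $B_0$ with $\lambda^0(B_0)>0$. Recall that finite Borel measures on $X$ are inner regular with respect to closed sets.

*Step 1. There is a Borel set $B_1\subset B_0$ such that $\lambda^0(B_1)>0$ and $K^*\lambda^0_{B_1}$ is bounded.*

Suppose not. Then every Borel $h:X\to[0,1]$ with $K^*(h\lambda^0_{B_0})\le1$ vanishes a.e. on $B_0$, as one sees by considering the sets $B_0\cap\{h\ge t\}$. Lemma 2.5, with $g=1$ and $w=1$, yields measures $\nu_n$ such that

$$\nu_n(Y)+\int_{B_0}(1-K\nu_n)^+d\lambda^0\le2^{-n}.$$

Hence $(1-K\nu_n)^+\to0$ a.e. on $B_0$. So there are $N$ and a closed set $A\subset B_0$ with $\lambda^0(A)>0$ on which $K\nu_n\ge1/2$ for all $n\ge N$. The measures $2\nu_n$ show that $\mathrm{GC}(1_A,1)$ has value $0$. But the zero measure is not feasible, contrary to (c).

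From now on, let $\lambda:=\lambda^0_{B_1}$. Write $u_h:=K^*(h\lambda)$ and $u_B:=K^*\lambda_B$, and fix $M>0$ with $u_X\le M$. It suffices to find $E$ such that $\lambda(E)>0$ and $u_E$ is sup-compact, for then $E\cap B_1$ is the set required in Assumption 2.1.

*Step 2. If $\nu$ is a limit measure of a bounded sequence $\{\nu_n\}$, then $K\nu\ge\inf_nK\nu_n$ $\lambda$-a.e.*

Otherwise there are $r>0$ and a closed set $A\subset B_1$ with $\lambda(A)>0$ on which $K\nu<r\le\inf_nK\nu_n$. The measures $\nu_n/r$ are feasible for $g=1_A$, and have $\nu/r$ as a limit measure. By (c) and Lemma 3.1, $K\nu\ge r$ a.e. on $A$, a contradiction.

*Step 3. Let $B$ be Borel, let $\varepsilon>0$, and let $\{w_m\}$ be an increasing sequence of weights with $\lim w_m\ge u_B$. Then there are $m$ and a Borel $h$ such that*

$$0\le h\le1_B,\qquad\int_B(1-h)\,d\lambda<\varepsilon,\qquad u_h\le w_m.\tag{3.2}$$

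Suppose not. Lemma 2.5, applied to $\lambda_B$, $g=1$ and $w_m$, gives measures $\nu_m$ with

$$\langle\nu_m,w_m\rangle+\int_B(1-K\nu_m)^+d\lambda\le\lambda(B)-\varepsilon/2.$$

With $h_m:=1_B\min(K\nu_m,1)$, this reads

$$\langle\nu_m,w_m\rangle\le\int h_m\,d\lambda-\varepsilon/2.\tag{3.3}$$

The sequence $\{\nu_m\}$ is bounded, because $w_m\ge w_1$. Passing to a subsequence, assume that $\int h_m\,d\lambda\to b$.

Take $\tilde h_n$ from Lemma 3.2 with $\delta=\varepsilon/4$, and let $\tilde\nu_n$ be the corresponding convex combinations of the $\nu_i$. Then $K\tilde\nu_n\ge\tilde h_n$. Moreover, (3.3) and the monotonicity of $\{w_m\}$ give $\limsup_n\langle\tilde\nu_n,w_m\rangle\le b-\varepsilon/2$ for every $m$. Let $\nu$ be a limit measure of $\{\tilde\nu_n\}$. By Step 2 and Lemma 2.4(a),

$$b-\varepsilon/4\le\int_BK\nu\,d\lambda=\langle\nu,u_B\rangle\le\sup_m\langle\nu,w_m\rangle\le b-\varepsilon/2,$$

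which is absurd.

*Step 4. The set $Y_0:=\{u_X>0\}$ is $\sigma$-compact.*

Let $p(y):=\int\min(k(x,y),1)\,\lambda(dx)$. Then $Y_0=\{p>0\}$, and

$$p\le u_h+\int_X(1-h)\,d\lambda\qquad\text{whenever }0\le h\le1.\tag{3.4}$$

We show that $\{p\ge t\}$ is sequentially compact for each $t>0$. Let $p(y_n)\ge t$ for all $n$, and let $0<\varepsilon<t/2$.

Suppose that $\{y_n\}$ has no convergent subsequence. Then the sets $D_m:=\{y_n\mid n\ge m\}$ are closed and decrease to $\emptyset$. Apply Step 3 with $B=X$ and

$$w_m:=\varepsilon+M\min\{1,\,m\,d(\cdot,D_m)\}.$$

For the resulting $m$, (3.2) and (3.4) give $p(y_m)<2\varepsilon<t$, a contradiction.

So we may assume that $y_n\to y$. Apply Step 3 with $B:=\{x\mid k(x,y)<1\}$ and

$$w_m:=\varepsilon+u_B(y)+M\min\{1,\,m\,d(\cdot,y)\}.$$

Now (3.2) and (3.4) give

$$t\le\limsup_np(y_n)\le u_B(y)+\lambda(X\setminus B)+2\varepsilon=p(y)+2\varepsilon.$$

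As $\varepsilon$ is arbitrarily small, $p(y)\ge t$. This proves the claim.

If $Y_0$ is empty, we can take $E=X$. Otherwise, choose a sequence $\{z_i\}$ dense in $Y_0$, and define a continuous map

$$j:Y\to Q:=[0,1]^{\mathbb N},\qquad j(y):=\big(\min\{1,d(y,z_i)\}\big)_{i}.$$

If $y\in Y_0$, $y_n\in Y$ and $j(y_n)\to j(y)$, then $y_n\to y$; to see this, take $z_i$ close to $y$. Hence $j$ maps $Y_0$ homeomorphically onto the $\sigma$-compact set $j(Y_0)$, and $j^{-1}(j(Y_0))=Y_0$.

For Borel $0\le h\le1$, define $U_h:Q\to[0,M]$ by $U_h(j(y)):=u_h(y)$ for $y\in Y_0$, and $U_h:=0$ off $j(Y_0)$. Then $U_h$ is Borel, and $U_h\circ j=u_h$ on all of $Y$. Let $\overline U_h$ be the least u.s.c. majorant of $U_h$ on $Q$. The map $h\mapsto\overline U_h$ is monotone, convex and positively homogeneous. We write $U_B$ and $\overline U_B$ when $h=1_B$.

*Step 5. For each Borel set $B$ and $0<\theta<1$, there is a Borel set $B'\subset B$ such that*

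$$\lambda(B\setminus B')\le\theta,\qquad\overline U_{B'}\le\frac{U_B+\theta^2}{1-\theta}\quad\text{on }Q.\tag{3.5}$$

Consider pairs $(h,s)$, where $h$ is Borel, $0\le h\le1_B$, and $s\ge0$. Say that $(h,s)$ *covers* a set $A\subset Q\times[0,M]$ if $\overline U_h(q)\le t+s$ for all $(q,t)\in A$. Define

$$\gamma(A):=\inf\Big\{\int_B(1-h)\,d\lambda+s\ \Big|\ (h,s)\text{ covers }A\Big\}.$$

We check the hypotheses of Choquet's theorem. Clearly $\gamma$ is monotone, and the pair $(0,0)$ shows that $\gamma\le\lambda(B)$. If $(h,s)$ covers $A$ and $\delta>0$, then $(h,s+\delta)$ covers the open set

$$\{(q,t)\mid\overline U_h(q)<t+s+\delta\}\supset A.$$

This gives the approximation by open sets.

Next let $A_n\uparrow A$ and $c:=\lim\gamma(A_n)$. Choose pairs $(h_n,s_n)$ covering $A_n$ with $\int_B(1-h_n)\,d\lambda+s_n\to c$. Passing to a subsequence, assume that $s_n\to s$, so that $\int_B(1-h_n)\,d\lambda\to c-s$. Given $\delta>0$, take $\tilde h_n$ from Lemma 3.2 and put $h:=\inf_n\tilde h_n$. Then $\int_B(1-h)\,d\lambda\le c-s+\delta$. If $(q,t)\in A_N$ and $n\ge N$, monotonicity and convexity give

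$$\overline U_h(q)\le\overline U_{\tilde h_n}(q)\le t+\sup_{i\ge n}s_i.$$

Letting $n\to\infty$, we see that $(h,s)$ covers $A$. Thus $\gamma(A)\le c+\delta$ for all $\delta>0$, and so $\gamma(A)=c$.

Now consider the Borel set $G:=\{(q,t)\in Q\times[0,M]\mid t\ge U_B(q)\}$ and a compact set $L\subset G$. Put $a(q):=\min\{t\mid(q,t)\in L\}$, with $a(q):=M$ if there is no such $t$. The function $a$ is l.s.c. and $a\ge U_B$. Choose continuous functions $a_m\ge0$ on $Q$ with $a_m\uparrow a$.

Given $\varepsilon>0$, apply Step 3 to the weights $w_m:=a_m\circ j+\varepsilon$. We obtain $m$ and $h$ as in (3.2), whence $U_h\le a_m+\varepsilon$ on $Q$. Since $a_m$ is continuous,

$$\overline U_h\le a_m+\varepsilon\le a+\varepsilon.$$

So $(h,\varepsilon)$ covers $L$, and $\gamma(L)\le2\varepsilon$. Therefore $\gamma(L)=0$ for every compact $L\subset G$, and Choquet's theorem gives $\gamma(G)=0$.

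Consequently there is a Borel $h$ with $0\le h\le1_B$, $\int_B(1-h)\,d\lambda\le\theta^2$, and $\overline U_h\le U_B+\theta^2$. The set $B':=\{h\ge1-\theta\}$ satisfies (3.5), by Markov's inequality and because $(1-\theta)1_{B'}\le h$.

*Step 6. Conclusion.*

Choose $\theta_n\in(0,1)$ with $\sum\theta_n<\lambda(X)$. Let $E_0:=X$, and obtain $E_n\subset E_{n-1}$ from Step 5 with $\theta=\theta_n$. The set $E:=\bigcap_nE_n$ has positive measure, and

$$\overline U_E\le\overline U_{E_n}\le\frac{U_{E_{n-1}}+\theta_n^2}{1-\theta_n}\quad\text{for all }n.$$

By dominated convergence, the right-hand side tends pointwise to $U_E$. Hence $U_E$ is u.s.c. on $Q$. For $t>0$, the set $\{U_E\ge t\}$ is then a compact subset of $j(Y_0)$, and it is homeomorphic to $\{u_E\ge t\}$. So $u_E$ is sup-compact. ■

## 4 Special cases

Taking for $\mathcal L$ the Dirac measures, we obtain the exact form of Gabriel's theorem.

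**Corollary 4.1** *With the constraints (1.2), GC is solvable for all weights and all consistent right-hand sides if and only if $\varphi(x,\cdot)/f$ is sup-compact for every $x\in X$. In that case its value equals that of the dual problem over finitely supported measures.*

Under (G), the function $\varphi(x,\cdot)/f$ is finite and u.s.c., and its level set at height $t>0$ lies in the compact set $\{f\le t^{-1}\sup_y\varphi(x,y)\}$. Also $Y$ is separable, so every Borel kernel is product measurable. Thus Corollary 4.1 contains [8, Theorem 2.2].

The corollary also covers, for example, $X=(1,2)$, $Y=(0,\infty)$, $f(y)=y+y^2$ and $\varphi(x,y)=y^x$. Here $f$ is neither inf-compact nor bounded away from zero, and every $\varphi(x,\cdot)$ is unbounded.

There is an exact criterion for a single right-hand side as well. Feasible measures are understood as in Remark 2.3.

**Corollary 4.2** *Impose the constraints (1.2). Suppose that each $k(x,\cdot)$ is bounded, and fix a consistent $g$. Then $\mathrm{GC}(g,w)$ is solvable for every weight $w$ if and only if every limit measure of a bounded sequence of feasible measures is feasible. For compact $Y$, this means that the feasible set is weakly closed.*

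*Proof.* Necessity is Lemma 3.1. For sufficiency, apply Lemma 2.4(a) to a minimizing sequence. If $Y$ is compact, the weak topology on the finite nonnegative measures is metrizable, and by Lemma 2.4(a),(c) the limit measures of a bounded sequence are its weak cluster points. ■

We turn to singular kernels.

**Corollary 4.3** *Suppose that each $k(x,\cdot)$ is l.s.c. Then $\mathrm{GC}(g,w)$ is solvable for all weights and all consistent $g$ if and only if every $\lambda\in\mathcal L$ is a countable sum of measures $\lambda_i$ whose potentials $K^*\lambda_i$ are continuous and sup-compact.*

*Proof.* By Fatou's lemma, all potentials $K^*\sigma$ are l.s.c. Under Assumption 2.1, take a maximal disjoint family of sets $E_i$ of positive $\lambda$-measure with $K^*\lambda_{E_i}$ sup-compact. This family is countable, $\lambda=\sum\lambda_{E_i}$, and each $K^*\lambda_{E_i}$ is continuous.

Conversely, let $\lambda=\sum\lambda_i$ be such a sum, and let $\lambda(B)>0$. For some $i$ and $t>0$, the set $E:=B\cap\{d\lambda_i/d\lambda\ge t\}$ has positive measure. The l.s.c. functions $tK^*\lambda_E$ and $K^*(\lambda_i-t\lambda_E)$ have the finite continuous sum $K^*\lambda_i$, so both are continuous. Being dominated by $K^*\lambda_i/t$, the function $K^*\lambda_E$ is sup-compact. Now apply Theorem 2.2. ■

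Let $\mathcal L$ be the family of all finite measures with bounded potential $K^*\lambda$. The constraints then hold "nearly everywhere" in the sense of potential theory. For l.s.c. kernels on compact $X=Y$ and $f=1$, the above decomposition is the familiar consequence of the continuity principle for the adjoint kernel, and its sufficiency is classical in substance [2, 6]. Corollary 4.3 shows that it is also necessary.

For Riesz kernels and regular data, the exceptional set can be removed by the usual averaging argument.

**Corollary 4.4** *Let $X$ and $Y$ be subsets of a metric space $(Z,d)$, and let $\varphi(x,y)=d(x,y)^{-s}$ with $s>0$. Suppose that:*

*(a) there are constants $D>s$, $c,C>0$ and a Borel measure $\sigma$ on $X$ with $cr^D\le\sigma(X\cap B(x,r))\le Cr^D$ for all $x\in X$ and $0<r\le1$;*

*(b) $f>0$, and $f_s:=(1+d(o,\cdot))^sf$ is inf-compact on $Y$ for some $o\in Z$;*

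*(c) $g$ is l.s.c.*

*Then (1.1)–(1.2), with the constraint imposed at every point of $X$, is solvable whenever it is consistent.*

*Proof.* By (b), $Y$ is separable, so $\varphi$ is product measurable. By (a), $\sigma(X\cap B(z,r))\le C(2r)^D$ for all $z\in Z$ and $r\le1/2$. Summing over dyadic annuli gives

$$\int_{X\cap B(z,r)}d(x,z)^{-s}\,\sigma(dx)\le C_1r^{D-s}\qquad(z\in Z,\ 0<r\le1/2).\tag{4.1}$$

Let $\mathcal L$ consist of the restrictions of $\sigma$ to the balls of radius $1$ in $X$, and let $E$ be a Borel subset of such a ball. By (4.1), the function $P(y):=\int_Ed(x,y)^{-s}\sigma(dx)$ is the uniform limit, as $r\to0$, of the bounded continuous functions $\int_E\max(d(x,y),r)^{-s}\sigma(dx)$. Since $E$ is bounded, $(1+d(o,\cdot))^sP$ is bounded as well as continuous. Its product with the sup-compact function $1/f_s$ is $K^*\sigma_E$, which is therefore sup-compact.

Theorem 2.2 now gives an optimal $\nu$ for the problem with constraints $\mathcal L$-almost everywhere. Its cost is at most the value of (1.1)–(1.2). It remains to show that $K\nu(x_0)\ge g(x_0)$ for each $x_0\in X$, and we may suppose that $K\nu(x_0)<\infty$. In particular, $\nu$ has no mass at $x_0$.

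For $r\le1/6$, let $\sigma_r$ be the normalized restriction of $\sigma$ to $X\cap B(x_0,r)$. Then

$$K^*\sigma_r(y)\le C_2\,k(x_0,y),$$

with $C_2$ independent of $r$ and $y$. Indeed, if $d(x_0,y)\ge2r$, then $d(x,y)\ge d(x_0,y)/2$ on that ball. Otherwise the ball lies in $B(y,3r)$, and we use (4.1) and the lower bound in (a).

Also, $K^*\sigma_r(y)\to k(x_0,y)$ for $y\ne x_0$. By dominated convergence and (c),

$$K\nu(x_0)=\lim_{r\to0}\int K\nu\,d\sigma_r\ge\liminf_{r\to0}\int g\,d\sigma_r\ge g(x_0).\qquad■$$

With $Z=\mathbb R^3$, $s=1$, $f=g=1$, $X$ a compact Lipschitz surface and $Y$ closed, this includes the electrostatic problem from which GC arose.
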